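# Exact Learning Exponent of the ℓp−ℓq Multi-Task SVM on Noiseless Gaussian Halfspaces, and a Barrier for Symmetric Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Non-convex $\ell_p-\ell_q$ penalties were introduced in multi-task Support Vector Machines in the hope that $p<1$ would lower the test error. We determine the size of this gain for linear classifiers without bias term, standard Gaussian inputs, and noiseless labels given by halfspaces that share $s\ge2$ relevant variables. Take $n$ examples per task and at least $2n$ variables, and fix $s$ and the number of tasks. For $0<p\le1$ and $1\le q\le2$, the worst-case test error of the best-tuned global minimizer is then $n^{-2/(2+p)}$, up to logarithmic factors. Up to such factors, no convex penalty improves on $n^{-2/3}$ if it is invariant under permutations and sign changes and penalizes every task. When the relevant variables have weights bounded away from zero, reweighted $\ell_1-\ell_q$ minimization reaches the non-convex rate in $O(\log\log n)$ rounds. In this model, non-convexity therefore gains a power of the sample size.

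**Index Terms**—Multi-task learning, sparsity, mixed-norm, Support Vector Machines, learning rates, lower bounds

## I. INTRODUCTION

Sparse multi-task learning trains several classifiers at once and asks them to use the same few variables. Rakotomamonjy, Flamary, Gasso and Canu [1] proposed doing so with the Hinge loss and an $\ell_p-\ell_q$ penalty. They solved the case $p<1$ through a sequence of weighted convex problems, and observed smaller test errors than with $p=1$ when most variables are irrelevant. They left the statistical analysis open.

Regression theory suggests that such a gain should be modest. For well-conditioned Gaussian designs, convex penalties already attain the minimax rate, and their known shortcomings are constant or logarithmic factors [12], [13].

We show that the Hinge loss behaves differently, through four results. All of them concern Gaussian inputs and noiseless labels, and rates are given here up to logarithmic factors.

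1. For a fixed number $s$ of relevant variables and a fixed number $T$ of tasks, the $\ell_p-\ell_q$ SVM attains the test error $n^{-2/(2+p)}$. For $q=2$ with an added cap on the length of each classifier, it attains $(s/n)^{2/(2+p)}$ uniformly in $s$ and $T$.
2. For fixed $s$ and $T$, the reweighted algorithm attains the same rate if no relevant variable is too weak.
3. When $s\ge 2$ and there are at least $2n$ variables, every symmetric convex penalty that penalizes each task has worst-case error at least $(s/n)^{2/3}$.
4. In the same regime, global $\ell_p-\ell_q$ minimizers have worst-case error at least $(s/n)^{2/(2+p)}$, for every value of the trade-off parameter.

Thus $p$ determines the exponent, and neither $q$ nor the number of tasks improves it. The lower bounds hold on problems whose relevant coefficients are all of the same order, so they are not caused by variables that are hard to detect.

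Section II gives the model and the related works. Section III proves the upper bounds and Section IV the lower bounds. Section V concludes, and three technical proofs are in the appendix.

## II. SPARSE MULTI-TASK SVM FRAMEWORK

This section fixes the model and the penalties, and places our results in the literature.

### A. Framework

There are $T$ tasks, each with $n\ge3$ examples. The inputs $x_{i,t}\sim N(0,I_M)$ are independent, and $y_{i,t}=\operatorname{sign}(u_t\cdot x_{i,t})$. The unit vectors $u_t$ vanish outside a common set $S$ of $s$ variables. We call $U=[u_1,\dots,u_T]$ the *target*.

A matrix $W\in\mathbb R^{M\times T}$ has columns $w_t$ and rows $w^k$. Let $Z_t$ be the matrix with rows $y_{i,t}x_{i,t}$, and let $H(v)=\sum_i(1-v_i)_+$. We study the problem

$$\min_W\ \frac1T\sum_{t}H(Z_tw_t)+\Psi(W).\tag{1}$$

The misclassification probability of $w_t$ is its angle with $u_t$ divided by $\pi$, and we set it to $1/2$ if $w_t=0$. Its average over the tasks is $\operatorname{err}(W)$.

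Throughout, $\Lambda=\log(nMT)$, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line. An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-5\Lambda}$. Each theorem uses only a few such events per task, and their total failure probability is below $n^{-2}$.

We use three standard facts.

**(F1)** Given $n$ i.i.d. points with a continuous law on $\mathbb R$, w.h.p. every interval of probability $P$ contains between $nP/2-C\Lambda$ and $2nP+C\Lambda$ of them. This is Chernoff's bound applied to intervals between quantiles.

**(F2)** If $x_1,\dots,x_n$ are independent standard Gaussian vectors in $\mathbb R^s$, then w.h.p.
$$\sum_{i\in I}(x_i\cdot v)^2\le C(s+|I|\Lambda)\|v\|^2\quad\text{for all } I \text{ and } v.$$
This is the operator norm bound for Gaussian matrices, with a union bound over $I$.

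**(F3)** Let $\mathcal K$ be a non-empty subset of the centered ball of radius $\rho$. Let $\omega(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}g\cdot v$ be its Gaussian width, and let $G$ be a standard Gaussian matrix with $k$ rows. With probability at least $1-2e^{-x}$,
$$\Big|\sup_{v\in\mathcal K}\langle\alpha,Gv\rangle-\omega(\mathcal K)\Big|\le\rho(\sqrt k+\sqrt{2x})\quad\text{for all unit }\alpha .$$
This combines the Chevet and Gordon inequalities [19] with Gaussian concentration.

### B. Penalties and related works

For $v\in\mathbb R^T$, write $|v|_q=(T^{-1}\sum_t|v_t|^q)^{1/q}$. Up to normalization, the penalty of [1] is

$$\Psi=\lambda\,\Omega_{p,q},\qquad \Omega_{p,q}(W)=\sum_k|w^k|_q^p,\qquad 0<p\le1,\quad 1\le q\le 2.$$

We sometimes add a *cap* $B$, which is the constraint $\max_t\|w_t\|\le B$. The problem of [1] has $B=\infty$.

We call $\Psi:\mathbb R^{M\times T}\to[0,\infty]$ an *admissible convex penalty* if the following hold.

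- It is convex and $\Psi(0)=0$.
- It is invariant under permutations of rows, permutations of columns and sign changes of entries.
- Where it is finite, it strictly decreases when a non-zero column is replaced by zero.

Examples are the $\ell_p-\ell_q$ norms with $1\le p,q<\infty$, their squares and sums, and their capped versions. The elastic net and the sparse group Lasso are included. The $\ell_1-\ell_\infty$ norm qualifies once ties are broken by an arbitrarily small ridge term.

Analyses of mixed norms mostly concern the square loss [2], [3]. For sparse SVMs, the rate $\sqrt{s\log M/n}$ of [4] and the oracle properties of [5] assume that the population Hinge risk has a minimizer. It has none in our model.

For Gaussian halfspaces, $\ell_1$-constrained Hinge minimization was studied in [6] and [7], and the latter reaches $n^{-1/2}$. The works closest to ours concern the single-task hard-margin $\ell_1$ classifier. Chinot et al. [8] bounded its error by $(s/n)^{1/3}$ up to logarithms, and Stojanovic et al. [9] showed that the exponent $1/3$ is exact. Outside the SVM family, the optimal rate $s/n$ is attained up to logarithms [10], even in polynomial time [11].

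We know of no earlier bound faster than $n^{-1/2}$ for the $\ell_1$ SVM in this model. We also know of no lower bound covering all trade-off parameters or general convex penalties. The polynomial gaps of [14] use ill-conditioned regression designs and affect non-convex penalties as well.

Our proofs borrow several ideas. The balance between the length of a classifier and the cost of fitting examples near the boundary appears in [8], [9]. Length and direction are treated separately for logistic regression in [15]. The round-by-round analysis of reweighting is in the spirit of [16]. The use of (F3) to show that many small coefficients act like a ridge term comes from work on benign overfitting [17], [18].

## III. RATES ACHIEVED BY THE ℓp−ℓq SVM

The following heuristic guides the proofs. An accurate classifier of length $R$ has about $m=n/R$ examples inside its margin. These examples fix its direction to within $\sqrt{s/m}/R$, so long classifiers are preferable.

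However, irrelevant variables can push these $m$ examples out of the margin at a penalty of about $m^{1-p/2}$. The SVM never pays more than this for the relevant part, which costs $s^{1-p/2}R^p$. Equating the two costs gives $R=(n/s)^{(2-p)/(2+p)}$, and hence the error $(s/n)^{2/(2+p)}$.

### A. An error bound for weighted penalties

For a task with target $u$ and a vector $w$, put

$$\bar r=\max(\|w\|,1),\quad \bar w=\bar ru,\quad \Delta=w-\bar w,\quad \mu=n/\bar r,\quad D=n(\bar r-w\cdot u).$$

Expanding $\|\Delta\|^2$ gives the first inequality below. The second holds because $1-w\cdot u/\bar r\ge\min(1,1-\cos\phi)$, where $\phi$ is the angle between $w$ and $u$:

$$\mu\|\Delta\|^2\le2D,\qquad \operatorname{err}(w)\le C\sqrt{\mu D}/n.\tag{2}$$

*Proposition 1:* There is an absolute constant $C_0$ such that, w.h.p., every $w$ with $\mu\ge C_0\Lambda$ satisfies
$$c\mu\le H(Z\bar w)\le C\mu,\qquad H(Zw)-H(Z\bar w)\ge cD-C\sqrt{(\mu+D)\Lambda}\,\|\Delta\|_1-C .$$

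*Proof:* Examples far from the boundary can only increase the second difference, so they can be discarded. The details are in Appendix A. ∎

The fluctuation term involves $\mu+D$ instead of $n$, and this is the source of rates faster than $n^{-1/2}$. For a matrix $W$, let $\bar\mu$, $\bar D$ and $\delta^2$ be the averages of $\mu_t$, $D_t$ and $\|\Delta_t\|^2$ over the tasks.

*Proposition 2:* Let $A,R\ge1$, $m=n/R$ and $K=C_1AT^{1/q-1/2}$, where $C_1$ is a large absolute constant. Let $\Psi(W)=\sum_k\beta_k|w^k|_q^p$ with $\beta_k\in(0,\infty]$, either without cap or with cap $B=R$. Suppose that $m\ge Ks\Lambda$ and
$$\beta_k\le mR^{-p}s^{p/2-1}\quad(k\in S),\qquad \beta_k\ge Km^{p/2}\Lambda^{1-p/2}\quad(k\notin S).\tag{3}$$
If the event of Proposition 1 holds for all tasks, every minimizer $W$ of (1) has $\Psi(W)\le Cm$. If moreover $\max_t\|w_t\|\le AR$, then
$$\bar\mu\le Cm,\qquad m\delta^2\le2A\bar D,\qquad \bar D\le CA\big(s\Lambda+mR^{-\frac{2p}{2-p}}\big),\qquad \operatorname{err}(W)\le \frac{C\sqrt{m\bar D}}{n} .$$

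*Proof:* Since $\sum_k|u^k|_2^2=1$, we have $\Psi(RU)\le m$. Comparing $W$ with $RU$ gives
$$\tfrac1T\textstyle\sum_tH(Z_tw_t)+\Psi(W)\le Cm.\tag{4}$$

Now assume the length bound. Then $\mu_t\ge m/A\ge C_0\Lambda$, and (2) gives $m\delta^2\le2A\bar D$.

Put $Q=\bar\mu+\bar D$, and let $\Pi$ be the part of $\Psi(W)$ due to rows outside $S$. On those rows $\Delta^k=w^k$. By Cauchy–Schwarz, the fluctuation term of Proposition 1 averages to at most $\mathcal E=C\sqrt{Q\Lambda}\sum_k|\Delta^k|_2$. Hölder's inequality gives
$$\sum_k|\Delta^k|_2\le\sqrt s\,\delta+\Big(\sum_{k\notin S}|w^k|_2^p\Big)^{\frac1{2-p}}\delta^{\frac{2-2p}{2-p}} .$$
Using (3) and $|v|_2\le T^{1/q-1/2}|v|_q$, we obtain
$$\mathcal E\le C\sqrt{Q/m}\,\Big(\sqrt{As\Lambda\bar D}+C_1^{-1/2}\,\Pi^{\frac1{2-p}}\bar D^{\frac{1-p}{2-p}}\Big).\tag{5}$$

Proposition 1 and (4) give $cQ\le Cm+\mathcal E$ and $\Pi\le Cm$. If $Q\ge m$, then (5) yields $\mathcal E\le CC_1^{-1/2}Q$. For large $C_1$, we therefore have $Q\le Cm$ in all cases.

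Next compare $W$ with $\bar W=[\bar w_1,\dots,\bar w_T]$, which respects the cap if there is one. By subadditivity of $|\cdot|_q^p$, the penalty of the rows in $S$ rises by at most $\sum_{k\in S}\beta_k|\Delta^k|_q^p\le m(\delta/R)^p$. Hence
$$c\bar D+\Pi\le m(\delta/R)^p+\mathcal E+C.$$
The last term of (5) contributes at most $CC_1^{-1/2}(\Pi+\bar D)$ and is absorbed on the left. What remains is
$$\bar D\le C\Big(m^{1-p/2}R^{-p}(A\bar D)^{p/2}+\sqrt{As\Lambda\bar D}+1\Big),$$
which gives the bound on $\bar D$. The error bound follows from (2) and Cauchy–Schwarz. ∎

### B. Global minimizers

*Theorem 1:* Let $0<p\le1$ and $1\le q\le2$. There is a $\lambda$, depending only on $n,M,T,s,p,q$, with the following property. For every target, with probability at least $1-n^{-2}$, every global minimizer of (1) with $\Psi=\lambda\Omega_{p,q}$ satisfies
$$\operatorname{err}(W)\le C_*\,(s\Lambda/n)^{2/(2+p)},\tag{6}$$
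where $C_*$ depends only on $p,s,T$. For $q=2$, with a suitable $\lambda$ and a suitable cap $B$, (6) holds with an absolute constant $C_*$.

*Proof:* Take $A=T(Cs)^{1/p}$ without cap, and $A=1$ with cap. With $K$ as in Proposition 2, define
$$R^{1+p/2}=K^{-1}\big(n/(s\Lambda)\big)^{1-p/2},\qquad\lambda=mR^{-p}s^{p/2-1},$$
and take $B=R$ in the capped case. If $R<1$, then $n/(s\Lambda)<K^2$ and (6) is trivial. Otherwise $m/(s\Lambda)=(KR^p)^{2/(2-p)}\ge K$, and $\beta_k=\lambda$ satisfies both parts of (3) with equality.

Without cap, $\Psi(W)\le Cm$ gives $\Omega_{p,q}(W)\le CsR^p$. Hence $\|w_t\|\le T\,\Omega_{p,q}(W)^{1/p}\le AR$. With cap, the length bound holds by definition.

Proposition 2 now gives $\bar D\le CAK^2s\Lambda$ and $\operatorname{err}(W)\le CK\sqrt{As\Lambda/(nR)}$, which is (6). ∎

For $T=1$, $p=1$ and fixed $s$, the ordinary $\ell_1$ SVM thus learns at rate $n^{-2/3}$ up to logarithms. At the other end, the capped estimator with $p=1/\log n$ attains $O(s\Lambda/n)$.

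### C. The reweighted algorithm

The majorization-minimization scheme of [1] computes $W^{(j)}$ by solving (1) with the convex penalty $\sum_k\beta_k^{(j)}|w^k|_q$, where
$$\beta_k^{(0)}=\lambda',\qquad\beta_k^{(j+1)}=\lambda p\,\big|(W^{(j)})^k\big|_q^{\,p-1}.$$
We tune the first weight $\lambda'$ separately and solve each round exactly. We also omit the numerical safeguard that [1] adds to the weights, so a row that vanishes stays at zero.

*Theorem 2:* Let $0<p<1$, $1\le q\le2$ and $0<\gamma\le1$. There are $\lambda,\lambda'$, depending only on $n,M,T,s,p,q,\gamma$, with the following property. Suppose that $|u^k|_q\ge\gamma$ for all $k\in S$. Then, with probability at least $1-n^{-2}$, every iterate with $j\ge\log_2\log n$ satisfies (6), with $C_*$ depending only on $p,s,T,\gamma$.

*Proof:* In this proof, $\lesssim$ and $\asymp$ hide constants depending on $p,s,T,\gamma$. We may assume that $\tilde n=n/(s\Lambda)$ exceeds any such constant.

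Put $C_2=CT\sqrt s/\gamma$, $\chi=C_2^{1/p}$ and $A=CT\sqrt s\chi$, and take $K$ from Proposition 2. Define $R_j$ by $\max_{k\in S}\beta_k^{(j)}=n/(\sqrt sR_j^2)$, and let $m_j=n/R_j$. Choose $\lambda'$ so that $R_0=(\tilde n/K^2)^{1/3}$, which gives $\lambda'=K\sqrt{m_0\Lambda}$. For a small constant $\epsilon$, put
$$R_*=\epsilon\,\tilde n^{\frac{2-p}{2+p}},\qquad m_*=n/R_*,\qquad\lambda=m_*R_*^{-p}\ge\epsilon^{-1}m_*^{p/2}\Lambda^{1-p/2}.$$

We prove three claims by induction on $j$.

1. The weights $\beta_k^{(j)}$ on $S$ are within a factor $\chi$ of each other.
2. The weights outside $S$ are at least $K\sqrt{m_j\Lambda}$.
3. $\big|\log(R_j/R_*)-(\tfrac{1-p}2)^j\log(R_0/R_*)\big|\le C_3$, where $C_3$ does not depend on $j$ or $\epsilon$.

The claims hold for $j=0$. Assume them for $j$. Since $R_*/R_0$ is large, claim 3 gives $R_0\le R_j\lesssim R_*$. Hence $Ks\Lambda\le m_j\le K^2s\Lambda R_j^2$.

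Apply Proposition 2 with exponent $1$ and $R=R_j$. The bound $\Psi\le Cm_j$ gives $\sum_k|w^k|_q\le C\sqrt s\chi R_j$, so the length bound holds. We obtain
$$\min_t\bar r_t\ge cR_j/T,\qquad\delta^2\lesssim\Lambda/m_j,\qquad\operatorname{err}(W^{(j)})\lesssim\sqrt{m_j\Lambda}/n.\tag{7}$$

For $k\in S$, it follows that $c\gamma R_j/T\le|w^k|_q\le C\sqrt s\chi R_j$. The new weights on $S$ are therefore within a factor $(C_2\chi)^{1-p}\le\chi$ of each other, which is claim 1.

These weights are of order $\lambda R_j^{p-1}$, so $R_{j+1}/R_*\asymp(R_j/R_*)^{(1-p)/2}$. Since $(1-p)/2\le1/2$, claim 3 follows for a large enough $C_3$.

Outside $S$ we have $|w^k|_q\le\delta$, so
$$\beta_k^{(j+1)}\gtrsim\lambda\Big(\frac{m_j}\Lambda\Big)^{\frac{1-p}2}\gtrsim\frac1\epsilon\sqrt{m_*\Lambda}\;\frac{m_{j+1}}{m_*}\gtrsim\frac1\epsilon\sqrt{m_{j+1}\Lambda}.$$
The hidden constants do not depend on $\epsilon$, so claim 2 holds for small $\epsilon$.

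For $j\ge\log_2\log n$, claim 3 gives $m_j\asymp m_*$, and (7) becomes (6). ∎

## IV. LOWER BOUNDS

Information-theoretic arguments cannot give matching lower bounds, because other methods reach the rate $s/n$. We use the optimality of the SVM solution instead. We perturb the examples inside the margin slightly, so that two accurate solutions would each prefer the other's sample.

In this section we assume
$$s\ge2,\qquad M\ge2n,\qquad n\ge\kappa\, s\Lambda^{\kappa},\tag{8}$$
where $\kappa$ is large and depends only on $p$. The cap satisfies $\Lambda^2\le B\le\infty$. For convex penalties, the parameters below are taken with $p=1$ and $B=\infty$.

### A. Hard targets and an exchange argument

Define
$$R_1=\min\Big\{\frac B2,\Big(\frac{n\Lambda}s\Big)^{\frac{2-p}{2+p}}\Big\},\quad R=C_pR_1,\quad m=\frac nR,\quad\eta=\frac1{4R},\quad\tau=\sqrt{\frac s{30m}},\quad\theta=\frac{c_1\eta\tau}\Lambda .$$
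Here $C_p\ge2$ is large and depends only on $p$, and $c_1$ is a small absolute constant.

By (8), we have $R_1\ge\Lambda^2/2$, and $m/s$ exceeds any prescribed constant times any prescribed power of $\Lambda$. In particular,
$$\tau\le1,\qquad n\theta\ge Cs\Lambda,\qquad\theta R\le c_1\tau/\Lambda,\qquad\theta\ge c_p\Lambda^{-3/2}(s/n)^{2/(2+p)}.\tag{9}$$

Let $u_0=\mathbf 1_S/\sqrt s$, and let $V$ be its orthogonal complement in $\mathbb R^S$. With $s'=\lfloor s/2\rfloor$, the Gilbert–Varshamov bound provides at least $e^{s'/8}$ words $\zeta\in\{\pm1\}^{s'}$ at mutual Hamming distance at least $s'/4$. Form the vectors $(\zeta,-\zeta)/\sqrt{2s'}$, padded with a zero if $s$ is odd. They make a set $\mathcal D$ of unit vectors of $V$, at mutual distance at least $1$, with $|\mathcal D|\ge e^{s/24}$.

The *hard distribution* draws $d_1,\dots,d_T$ independently and uniformly from $\mathcal D$. It sets $u_t=u(d_t)$, where $u(d)=(u_0+\theta d)/\sqrt{1+\theta^2}$. All entries of $U$ on $S$ lie between $1/(2\sqrt s)$ and $2/\sqrt s$.

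Consider one task. Write the $S$-part of $x_i$ as $a_iu_0+b_i$ with $b_i\in V$. Let $G$ be the block of $Z$ outside $S$; it is a standard Gaussian matrix independent of $(a,b)$. Let $v$ be the part of $w$ outside $S$, and let $N=\{i:|a_i|\le\eta\}$. We need three definitions.

- The sample is *typical* if (F1) holds for the $|a_i|$ and (F2) holds for the $a_iu_0+b_i$. Then $m/16\le|N|\le m/2$.
- A vector $w$ is *sharp* for $d$ if $0<\|w\|\le R$ and $\big\|w/\|w\|-u(d)\big\|\le\theta/10$.
- A vector $\alpha\in\mathbb R_+^n$ is *flat* if there is $\sigma>0$ such that $\alpha_i\ge\sigma$ on at least half of $N$, and $\sum_{i\in J}\alpha_i^2\le C_4\sigma^2(|J|+n\theta\sqrt\Lambda)$ for every set $J$. Here $C_4\ge1$ is the absolute constant obtained in Appendix C.

If $w$ is sharp for $d$ and $r=\|w\|$, then for every $d'\ne d$ in $\mathcal D$,
$$r/2\le w\cdot u_0\le r,\qquad\|P_Vw\|\le2\theta r,\qquad\|v\|\le\theta r,\qquad(d-d')\cdot w\ge\theta r/4.\tag{10}$$

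From one draw $(a,b,G)$ we now build a *shifted sample* for each $d\in\mathcal D$. It keeps $a$ and $G$, and uses
$$b_i^d=b_i-\tau\operatorname{sign}(a_i)\mathbf 1_N(i)\,d,\qquad y_i^d=\operatorname{sign}(a_i+\theta\, d\cdot b_i^d).$$
Its labels are exactly those of the target $u(d)$. Its data matrix $Z^d$ has rows $\big(y_i^d(a_iu_0+b_i^d),\,G_i\big)$.

*Proposition 3:* Let $d\ne d'$, and suppose that both shifted samples are typical. If $w$ is sharp for $d$ and $\alpha$ is flat, then $\langle\alpha,(Z^{d'}-Z^d)w\rangle>0$.

*Proof:* Let $J$ be the set of indices where $y_i^d$ or $y_i^{d'}$ differs from $\operatorname{sign}(a_i)$. On $J$,
$$|a_i|\le\theta\max\big(|d\cdot b_i^d|,\,|d'\cdot b_i^{d'}|\big).$$
By (F2), this maximum exceeds $C\sqrt\Lambda$ for at most $s$ indices. Then (F1) and (9) give $|J|\le Cn\theta\sqrt\Lambda\le|N|/4$.

Outside $J$, the $i$th entry of $(Z^{d'}-Z^d)w$ equals $\tau\mathbf 1_N(i)(d-d')\cdot w$. By (10) and flatness, these entries contribute at least $c\sigma\theta r\cdot n\eta\tau$ to the inner product.

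On $J$, the entry is at most $2r|a_i|+|b_i^d\cdot w|+|b_i^{d'}\cdot w|$ in absolute value. By (F2) and (10), these entries have Euclidean norm at most $C\theta r\sqrt{s+|J|\Lambda}$. By Cauchy–Schwarz and flatness, they contribute at most $C\sigma\theta r\cdot n\theta\Lambda$ in absolute value.

Since $\theta\Lambda=c_1\eta\tau$, the first contribution dominates for small $c_1$. ∎

When $\Psi$ is convex, every minimizer $W$ of (1) belongs to a saddle point $(W,\alpha)$ of
$$\mathcal L_Z(W,\alpha)=\sum_t\langle\alpha_t,\mathbf 1-Z_tw_t\rangle+T\Psi(W),\qquad\alpha_t\in[0,1]^n .$$
This follows from the subdifferential sum rule, because $H$ is finite everywhere.

*Proposition 4:* Under the hard distribution, each of the following events has probability at most $e^{-sT/120}$.

(a) For convex $\Psi$: all samples are typical, and there is a saddle point with $w_t$ sharp and $\alpha_t$ flat for all but at most $T/1000$ tasks.

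(b) For arbitrary $\Psi\ge0$ with $\Psi(0)=0$: all samples are typical, and there is a global minimizer with $w_t$ sharp and $\|G_Nv_t\|^2\le|N|/64$ for all but at most $T/1000$ tasks.

*Proof:* Fix the draws $(a,b,G)$ of all tasks. Call $\mathbf d\in\mathcal D^T$ *successful* if the event holds for its shifted samples. To each successful $\mathbf d$, attach a solution and a set of exactly $\lfloor T/1000\rfloor$ tasks that contains the exceptional ones. We claim that this set, together with the restriction of $\mathbf d$ to it, determines $\mathbf d$.

Suppose that $\mathbf d\ne\mathbf d'$ have the same set and the same restriction. Let $Z,Z'$ be their data and $W,W'$ their solutions. The set $\mathcal T$ of tasks where they differ contains no exceptional task of either.

In case (a), add the saddle inequalities $\mathcal L_Z(W,\alpha')\le\mathcal L_Z(W',\alpha)$ and $\mathcal L_{Z'}(W',\alpha)\le\mathcal L_{Z'}(W,\alpha')$. The penalty cancels, leaving
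$$\sum_{t\in\mathcal T}\langle\alpha_t',(Z_t'-Z_t)w_t\rangle+\langle\alpha_t,(Z_t-Z_t')w_t'\rangle\le0 .$$
By Proposition 3 every term is positive, which is a contradiction.

In case (b), adding the two optimality inequalities also cancels the penalty:
$$\sum_{t\in\mathcal T}\big[H(Z_tw_t)-H(Z_t'w_t)\big]+\big[H(Z_t'w_t')-H(Z_tw_t')\big]\le0 .$$
By convexity of $H$, the first bracket is at least $\langle\alpha,(Z_t'-Z_t)w_t\rangle$, where $\alpha$ is the indicator of $\{i:(Z_t'w_t)_i<1\}$. For $i\in N$,
$$|(Z_t'w_t)_i|\le\tfrac14+|b_i^{d_t'}\cdot w_t|+|G_i\cdot v_t| .$$
The second term reaches $1/4$ on at most a quarter of $N$, by (F2), (9) and (10). The same is true of the third term, by assumption. So $\alpha$ is flat with $\sigma=1$, and the bracket is positive by Proposition 3. The second bracket is symmetric, and we again have a contradiction.

This proves the claim. The fraction of successful $\mathbf d$ is therefore at most
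$$\binom T{\lfloor T/1000\rfloor}|\mathcal D|^{-0.999T}\le e^{-sT/30}.$$

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $\mathbf d$ with the true and the shifted samples. The event has $\mathbb Q$-probability at most $e^{-sT/30}$. Given $a$, the shift is a Gaussian translation, so
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\big(\mathbb E\,e^{\tau^2|N|}\big)^T\le e^{2\tau^2n\eta T}=e^{sT/60}.$$
By Cauchy–Schwarz, the event has $\mathbb P$-probability at most $e^{sT/120-sT/60}=e^{-sT/120}$. ∎

Proposition 4 says that short classifiers cannot be very accurate. To show that the SVM returns short classifiers, we exhibit a cheap matrix with zero loss.

*Proposition 5:* Let $m_1=n/R_1$ and $L=\lceil Cm_1\Lambda\rceil$. W.h.p. there is a matrix $W^\circ$ with zero Hinge loss and $\max_t\|w_t^\circ\|\le2R_1$, of the following form. It equals $R_1U$ on $S$, it has entries $\pm8\sqrt{m_1}/L$ on $L$ further rows, and it vanishes elsewhere.

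*Proof:* See Appendix B. ∎

### B. The convex case

A convex penalty may fit the examples near the boundary with many tiny coefficients that hardly affect the test error. The next result shows that this still spreads the dual variables over the whole margin.

*Proposition 6:* Let $\Psi$ be an admissible convex penalty, and fix a task $t$. W.h.p. the following holds: if the sample of that task is typical, then every saddle point with $w_t$ sharp has $\alpha_t$ flat.

*Proof:* By (F3), the contribution of the irrelevant variables to the margins is nearly proportional to $\alpha_t$. The details are in Appendix C. ∎

*Theorem 3:* Assume (8), and draw the target from the hard distribution with $p=1$. For every admissible convex penalty,
$$\mathbb P\Big(\text{some minimizer of (1) has }\operatorname{err}(W)\le c\,\Lambda^{-3/2}(s/n)^{2/3}\Big)\le e^{-sT/120}+n^{-2}.$$

*Proof:* Assume that all samples are typical and that the events of Propositions 5 and 6 hold. Let $\epsilon=1/3000$, and let $W$ be a minimizer with $\operatorname{err}(W)\le\epsilon\theta/(10\pi)$. By Markov's inequality, all but at most $\epsilon T$ tasks are *accurate*, meaning that $w_t\ne0$ and its angle with $u_t$ is at most $\theta/10$.

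We now bound their lengths. Let $\xi$ be the mean of $|w_{kt}|$ over $k\in S$ and all $t$. Being convex and sign-invariant, $\Psi$ is monotone in the absolute values of the entries. Averaging over permutations therefore gives $\Psi(\xi\mathbf 1_S\mathbf 1^\top)\le\Psi(W)$.

Any vector in $[0,\xi]^M$ with sum at most $s\xi$ is a convex combination of vectors $\xi\mathbf 1_{S'}$ with $|S'|\le s$. Hence $\Psi(\tilde W)\le\Psi(W)$ whenever the row maxima of $|\tilde W|$ are at most $\xi$ and sum to at most $s\xi$.

This cannot apply to $\tilde W=2W^\circ$, since $W^\circ$ would then have zero loss and penalty at most $\Psi(W)/2<\Psi(W)$. Because $s\le m_1\le sR_1^2$, the row maxima of $|W^\circ|$ are at most $CR_1/\sqrt s$ and sum to at most $CR_1\sqrt s$. Therefore $\xi\le CR_1/\sqrt s$, and
$$\tfrac1T\textstyle\sum_t|w_t\cdot u_0|\le\sqrt s\,\xi\le CR_1 .$$

Accurate tasks have $\|w_t\|\le2\,w_t\cdot u_0$. For large $C_p$, at most $\epsilon T$ of them are longer than $R$. The remaining accurate tasks are sharp, and their dual variables are flat by Proposition 6. So event (a) of Proposition 4 occurs, and (9) completes the proof. ∎

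Since $sT\ge2$, the bound in Theorem 3 is below $0.99$. Each admissible convex penalty thus has a target on which its expected error is at least $c\Lambda^{-3/2}(s/n)^{2/3}$. By Theorem 1, the capped $\ell_1-\ell_2$ penalty matches this up to logarithms, uniformly in $s$ and $T$.

The hard targets satisfy the hypothesis of Theorem 2 with $\gamma=1/(2\sqrt s)$. For fixed $s$ and $T$, reweighting therefore gains a power of $n$ on these same problems.

### C. The non-convex case

*Theorem 4:* Let $0<p<1$ and $\Lambda^2\le B\le\infty$. Assume (8), and draw the target from the hard distribution. For every $\lambda>0$ and $q\in[1,2]$, problem (1) with penalty $\lambda\Omega_{p,q}$ and cap $B$ satisfies
$$\mathbb P\Big(\text{some global minimizer has }\operatorname{err}(W)\le c_p\Lambda^{-3/2}(s/n)^{2/(2+p)}\Big)\le e^{-sT/120}+n^{-2},$$
where $c_p>0$ depends only on $p$.

*Proof:* Assume that all samples are typical and that $W^\circ$ exists. Take $\epsilon$, $W$ and the accurate tasks as in the previous proof. The matrix $W^\circ$ respects the cap and has zero loss. Hence, whatever the value of $\lambda$,
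$$\Omega_{p,q}(W)\le\Omega_{p,q}(W^\circ)\le s^{1-p/2}R_1^p+8m_1^{p/2}L^{1-p}\le C(m_1\Lambda)^{1-p/2}.\tag{11}$$

We first show that at most $\epsilon T$ accurate tasks are longer than $R$. This is immediate if $R_1=B/2$. Otherwise the right side of (11) equals $Cs^{1-p/2}R_1^p$.

An accurate task longer than $R$ has $|w_{kt}|\ge R/(2\sqrt s)$ for at least three quarters of the $k\in S$. Suppose that there are more than $\epsilon T$ such tasks. Then at least $s/2$ rows contain at least $\epsilon T/2$ such entries. Since $|\cdot|_q\ge|\cdot|_1$,
$$\Omega_{p,q}(W)\ge\frac s2\Big(\frac{\epsilon R}{4\sqrt s}\Big)^p,$$
which contradicts (11) for large $C_p$.

Next, $\frac1T\sum_t\|w_t\|_p^p\le\Omega_{p,q}(W)$ because $p\le q$. So all but at most $3\epsilon T$ tasks are sharp and satisfy $\|v_t\|_p^p\le C(m_1\Lambda)^{1-p/2}$. For these tasks, (10) and Hölder's inequality give
$$\|v_t\|\le\theta R,\qquad\|v_t\|_1\le C\sqrt{m_1\Lambda}\,(\theta R)^{\frac{2-2p}{2-p}} .$$

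Apply (F3) to the fixed set defined by these two bounds. Its Gaussian width is at most $C\sqrt\Lambda$ times its $\ell_1$ radius. W.h.p., therefore,
$$\|G_Nv_t\|\le C\sqrt{m_1}\Big(\Lambda(\theta R)^{\frac{2-2p}{2-p}}+\theta R\Big).$$
Now $\theta R\le\sqrt{s/m}$ and $p<1$. For large $\kappa$, the right side is at most $\sqrt{|N|}/8$. So event (b) of Proposition 4 occurs, and (9) completes the proof. ∎

Theorems 1, 3 and 4 together identify the exponent $2/(2+p)$ for every $0<p\le1$. Under (8), the cap used in Theorem 1 exceeds $\Lambda^2$. For the capped estimator with $q=2$, the bounds therefore also match in $s$ and $T$, up to logarithms.

### D. Selection by validation

In [1], hyperparameters are chosen by validation. The hard distribution of Theorem 3 does not depend on the penalty, and that of Theorem 4 does not depend on $\lambda$ or $q$.

Fix any list of $k$ candidates covered by one of these theorems. By a union bound, all of them obey its lower bound simultaneously with probability at least $1-k(e^{-sT/120}+n^{-2})$. Hence, when $\log k\ll sT$ and $k\ll n^2$, no rule for choosing among them improves the exponent, even a rule that knows the test errors.

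## V. CONCLUSION

For noiseless Gaussian halfspaces with many irrelevant variables, and for fixed $s$ and $T$, the $\ell_p-\ell_q$ SVM has learning exponent $2/(2+p)$. Admissible convex penalties stop at $2/3$. When no relevant variable is weak, a few rounds of reweighting pass this barrier. The reason for the gap is that an SVM needs a long weight vector to be accurate, and a symmetric convex penalty cannot make length cheap without also making irrelevant variables cheap.

Our results do not cover label noise, bias terms, correlated inputs or non-linear kernels. Without a cap, the constants of our upper bounds depend on $s$ and $T$. Finally, Theorem 4 concerns global minimizers only, and leaves open whether a well-chosen local minimizer can do better.

## VI. APPENDIX

### A. Proof of Proposition 1

The statement is empty unless $n\ge C_0\Lambda$. Write the rows of $Z$ as $a_iu+g_i$. Here $a_i=|u\cdot x_i|$ is half-normal, and $g_i\sim N(0,I-uu^\top)$ is independent of it. Condition on the $a_i$, and assume (F1) and $\max_ia_i\le n$.

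The first claim follows from (F1) and
$$\tfrac12\#\{a_i\le1/(2\bar r)\}\le H(Z\bar w)\le\#\{a_i\le1/\bar r\}.$$

For the second claim, let $r=w\cdot u$ and $\rho=\|w-ru\|\le\|\Delta\|_1$. Put
$$I=\{i:ra_i\le1+\rho\},\qquad\varphi_i(x)=(1-ra_i-x)_+-(1-ra_i)_+ .$$
Since $\varphi_i\ge0$ outside $I$,
$$H(Zw)-H(rZu)\ge\sum_{i\in I}\varphi_i(g_i\cdot\Delta).$$

*Fluctuation.* Fix $r$, $I$ and $\ell>0$, and consider the supremum over $\|\Delta\|_1\le\ell$ of the deviation of this sum from its mean. Each $\varphi_i$ is 1-Lipschitz and vanishes at $0$. By symmetrization and contraction [20], the expected supremum is at most $C\ell\sqrt{|I|\log 2M}$. The supremum is also $\ell\sqrt{|I|}$-Lipschitz in $(g_i)$, so Gaussian concentration applies.

Take a union bound over three families: the at most $n+1$ possible sets $I$, the dyadic values of $\ell$ between $1/n$ and $4n\sqrt M$, and a grid of mesh $n^{-2}$ for $r\in[-n,n]$. Rounding $r$ changes the sum and its mean by $O(1)$. So w.h.p. the deviation is at most $C\sqrt{|I|\Lambda}\,\|\Delta\|_1+C$ for all $w$ with $\|w\|\le n$.

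We also have $|I|\le C(\mu+D)$. Indeed, if $\bar r\le2$ or $r\le\bar r/2$, then $\mu+D\ge n/2$. Otherwise (F1) gives $|I|\le C\mu(1+\rho)$, while $\mu\rho^2\le2D$ by (2).

*Mean.* By Jensen's inequality, $\mathbb E\varphi_i(g_i\cdot\Delta)\ge0$. It is at least $c\rho$ when $|1-ra_i|\le\rho$. Let $P$ be the probability of this condition under the half-normal law. By (F1), the mean of the sum is at least $cn\rho P-C\Lambda\rho$. The last term is absorbed in the fluctuation, because $\Lambda\rho\le\sqrt{\mu\Lambda}\,\|\Delta\|_1$.

Using the points with $a_i\in[1/4,1/2]$, we also get
$$H(rZu)-H(Z\bar w)\ge cn\,(\min(\bar r,2)-r)_+ .$$

It remains to check that $\rho P+(\min(\bar r,2)-r)_+\ge c(\bar r-r)$. There are three cases.

- If $r\ge1$, then $P\ge c\min(1,\rho/r)$ and $\bar r-r\le\rho\min(1,\rho/r)$.
- If $r<1$ and $\bar r\le2$, the second term equals $\bar r-r$.
- If $r<1$ and $\bar r>2$, then $\bar r-r\le\rho+2(2-r)$. Either $\rho\le2-r$, or $|1-ra|\le\rho$ for all $a\in[0,1]$, in which case $P\ge c$. ∎

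### B. Proof of Proposition 5

Since $R_1\ge\Lambda^2/2$ and $n$ is large, we have $L\le n\le M-s$. Fix $L$ variables outside $S$.

For a given task, let $I$ be the set of examples with $|u_t\cdot x_i|\le2/R_1$. By (F1), $|I|\le4m_1$, and $I$ is independent of $G$. Let $\bar g_j$ be the mean of column $j$ of $G$ over $I$. Give variable $j$ the coefficient $8\sqrt{m_1}\operatorname{sign}(\bar g_j)/L$, using the sign $+1$ if $I$ is empty.

The mean of a Gaussian sample is independent of its residuals. For $i\in I$, these variables therefore add $(8\sqrt{m_1}/L)\sum_j|\bar g_j|$ to the margin, plus a centered Gaussian term of variance at most $64m_1/L$. For $i\notin I$, they add only such a Gaussian term.

If the constant in $L$ is large, then w.h.p., for all tasks at once, all the Gaussian terms are at most $1$ in absolute value, and $\sum_j|\bar g_j|\ge L/(4\sqrt{m_1})$ whenever $I$ is non-empty.

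The margin is then at least $0+2-1$ on $I$, and at least $2-1$ outside $I$. The added coefficients have Euclidean norm $8\sqrt{m_1/L}\le1$, so $\|w_t^\circ\|\le2R_1$. ∎

### C. Proof of Proposition 6

Condition on the target, on the other tasks, and on $(a,b)$ for task $t$. Only $G$ remains random, and we drop the index $t$. Define
$$\Phi(w)=\inf\Big\{\sum_{t'\ne t}H(Z_{t'}w_{t'})+T\Psi(W)\ :\ w_t=w\Big\}.$$
This function does not depend on $G$.

At a saddle point, $w$ minimizes $\Phi(\cdot)-\langle\alpha,Z\,\cdot\rangle$. Moreover, $\alpha_i=1$ if $(Zw)_i<1$, and $\alpha_i=0$ if $(Zw)_i>1$. If $w\ne0$, admissibility gives $\Phi(0)<\Phi(w)$, so $\alpha\ne0$.

*A uniform form of (F3).* Cover the ball of radius $R$ in $\mathbb R^S$ by at most $(3n^5)^s$ cubes of side $n^{-4}$. For a cube $\mathcal C$, a radius $\rho=2^j\theta\in[\theta,2\theta R]$ and a level $h$, put
$$\mathcal K_h=\{v:\ \|v\|\le\rho,\ \ \Phi(x,v)\le h\text{ for some }x\in\mathcal C\}.$$

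The non-empty sets $\mathcal K_h$ increase with $h$, and their widths lie in $[0,\rho\sqrt M]$. Group the levels into at most $\sqrt M+1$ classes, within each of which the width varies by at most $\rho$. Within a class, the suprema in (F3) are monotone in $h$. Passing to monotone limits extends each one-sided bound of (F3) to the whole class, at the cost of an extra $\rho$.

Now take a union bound over cubes, radii, classes and sets of examples. W.h.p., for all of them, every $I$ with $|I|\ge s$ and every unit vector $\beta\in\mathbb R^I$,
$$\Big|\sup_{v\in\mathcal K_h}\langle\beta,G_Iv\rangle-\omega(\mathcal K_h)\Big|\le C\rho\sqrt{|I|\Lambda}.\tag{12}$$

*The irrelevant variables follow $\alpha$.* Let $w=(x,v)$ be sharp, with $r=\|w\|$ and $\bar r=\max(r,1)$. Choose a cube containing $x$, a radius $\rho\in[\theta\bar r,2\theta\bar r]$, and $h=\Phi(w)$. Then $v\in\mathcal K_h$. Put
$$I=N\cup\operatorname{supp}\alpha,\qquad\bar\alpha=\alpha/\|\alpha\|,\qquad\omega=\omega(\mathcal K_h)\ge0,\qquad\varepsilon=C\rho\sqrt{|I|\Lambda}.$$

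If $v'\in\mathcal K_h$ with witness $x'$, the optimality of $w$ gives
$$\langle\bar\alpha,Gv'\rangle\le\langle\bar\alpha,Gv\rangle+\|Z_S(x-x')\|,$$
where $Z_S$ is the block of $Z$ on $S$. By (F2), the last term is at most $1/n\le\rho$. Then (12) yields $\langle\bar\alpha,G_Iv\rangle\ge\omega-\varepsilon$ and $\|G_Iv\|\le\omega+\varepsilon$. Therefore
$$\|G_Iv-\omega\bar\alpha\|^2\le4\omega\varepsilon+\varepsilon^2 .$$

Let $r_0=w\cdot u_0$. If $y_i\ne\operatorname{sign}(a_i)$, then $|a_i|\le\theta|d\cdot b_i|$. So the $S$-part of the $i$th margin differs from $r_0|a_i|$ by at most $2r\theta|d\cdot b_i|+|b_i\cdot w|$. By (F2) and (10), we obtain on $I$
$$(Zw)_i=r_0|a_i|+\omega\bar\alpha_i+f_i,\qquad\|f\|^2\le C(\omega\varepsilon+\varepsilon^2).\tag{13}$$

*The remainder is small.* On the support of $\alpha$ the margin is at most $1$, so
$$r_0|a_i|+\omega\bar\alpha_i\le1+|f_i| .\tag{14}$$
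Hence $\omega\le\sqrt{|I|}+\|f\|$. By (9), $\rho\sqrt\Lambda\le2c_1$, so $\varepsilon\le\sqrt{|I|}$. Then (13) gives $\omega\le C\sqrt{|I|}$ and
$$\|f\|^2\le C\rho\sqrt\Lambda\,|I|\le|I|/2 .$$

By (14), each index of $I$ lies in $N$, or has $r_0|a_i|\le2$, or has $|f_i|>1$. So (F1) gives $|I|\le Cn/\bar r+|I|/2$. It follows that $|I|\le Cn/\bar r$, and hence
$$\|f\|^2\le Cn\theta\sqrt\Lambda .$$

*Flatness.* Let $\nu=\omega/\|\alpha\|$ and $\sigma=\min(1,1/(2\nu))$, with $\sigma=1$ if $\nu=0$.

At most $16\|f\|^2\le|N|/2$ indices have $|f_i|>1/4$. For every other $i\in N$, we have $r_0|a_i|+f_i\le1/2$. By (13), either the margin is below $1$ and $\alpha_i=1$, or $\nu\alpha_i\ge1/2$. In both cases $\alpha_i\ge\sigma$.

Finally, (14) and $\alpha_i\le1$ give $\alpha_i\le2\sigma(1+|f_i|)$ on the support of $\alpha$. Thus $\sum_{i\in J}\alpha_i^2\le8\sigma^2(|J|+\|f\|^2)$ for every $J$, and $\alpha$ is flat. ∎

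## REFERENCES

[1] A. Rakotomamonjy, R. Flamary, G. Gasso, and S. Canu, "ℓp−ℓq penalty for sparse linear and sparse multiple kernel multitask learning," *IEEE Trans. Neural Netw.*, 2011.

[2] K. Lounici, M. Pontil, A. B. Tsybakov, and S. van de Geer, "Taking advantage of sparsity in multi-task learning," *COLT*, 2009.

[3] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Ann. Statist.*, 2011.

[4] B. Peng, L. Wang, and Y. Wu, "An error bound for L1-norm support vector machine coefficients in ultra-high dimension," *J. Mach. Learn. Res.*, 2016.

[5] X. Zhang, Y. Wu, L. Wang, and R. Li, "Variable selection for support vector machines in moderately high dimensions," *J. Roy. Statist. Soc. B*, 2016.

[6] A. Kolleck and J. Vybíral, "Non-asymptotic analysis of ℓ1-norm support vector machines," *IEEE Trans. Inf. Theory*, 2017.

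[7] M. Genzel and A. Stollenwerk, "Robust 1-bit compressed sensing via hinge loss minimization," *Inf. Inference*, 2020.

[8] G. Chinot, F. Kuchelmeister, M. Löffler, and S. van de Geer, "AdaBoost and robust one-bit compressed sensing," *Math. Statist. Learn.*, 2022.

[9] S. Stojanovic, K. Donhauser, and F. Yang, "Tight bounds for maximum ℓ1-margin classifiers," *ALT*, 2024.

[10] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[11] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," *FOCS*, 2022.

[12] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," preprint, 2018.

[13] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

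[14] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Statist.*, 2017.

[15] F. Kuchelmeister and S. van de Geer, "Finite sample rates for logistic regression with small noise or few samples," preprint, 2023.

[16] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, 2010.

[17] G. Lecué and Z. Shang, "A geometrical viewpoint on the benign overfitting property of the minimum ℓ2-norm interpolant estimator," preprint, 2022.

[18] R. Adamczak, G. Lecué, Z. Shang, and M. Strzelecka, "Benign overfitting property of the minimum ℓq-norm interpolant estimator in regression problem via feature space decomposition," arXiv:2610.24350, 2026.

[19] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

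[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.
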